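# Splitting Demonstrations into Pairwise or $K$-wise Comparisons Doubles the Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

In max-entropy Inverse Reinforcement Learning (IRL), a demonstration is a choice of one trajectory out of exponentially many. Zhu, Jordan and Jiao (2023) suggested splitting this choice into pairwise comparisons, as is done with rankings in Reinforcement Learning with Human Feedback (RLHF). The resulting estimator is consistent for every fixed horizon $H$. We determine what it learns when $H$ is large.

With any subexponential number of demonstrations, it converges to *twice* the true reward. Its direction agrees, to first order, with the maximum likelihood estimator (MLE) fitted to the single *worst* demonstration. We find the exact exponential sample size at which consistency returns, and the limit at every smaller exponent. With several initial states, the distortion can cause sub-optimality linear in $H$ on data from which the MLE finds the optimal policy. We also give the phase diagram for splitting into $K$-wise comparisons. The factor two persists until $K$ is exponentially large.

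## 1 Introduction

Reward models are often trained by turning richer feedback into pairs. InstructGPT splits each ranking into pairwise comparisons (Ouyang et al., 2022). Self-play fine-tuning treats a demonstration as preferred to a response from a reference model (Chen et al., 2024).

Zhu, Jordan and Jiao (2023) justify the first practice: for short rankings, splitting converges at the same rate as the MLE, with a larger asymptotic variance. They also place max-entropy IRL (Ziebart et al., 2008) in the same framework. Their IRL bound grows with the number $|\mathcal T|$ of trajectories. In their Section 6.1, they suggest improving this dependence by splitting each demonstration into $|\mathcal T|$ pairwise comparisons. We ask:

> *What reward does the split estimator learn from long demonstrations?*

Let $X(\tau)\in\mathbb R^d$ be the cumulative feature of a trajectory of length $H$. The demonstrator picks $\tau$ with probability $P_{\theta^\star}(\tau)\propto\exp\langle\theta^\star,X(\tau)\rangle$. Given $n$ demonstrations, the split estimator is

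$$
\hat\theta_2\in\arg\min_\theta\ \sum_{i=1}^n\sum_{\tau\in\mathcal T}\log\Big(1+e^{\langle\theta,\,X(\tau)-X(\tau_i)\rangle}\Big).
$$

The model is correctly specified, the loss is convex, and its expectation is minimized at $\theta^\star$. One might therefore expect splitting to cost only variance. Instead, the estimator concentrates around a different reward.

### 1.1 Main Results

We fix a deterministic Markov decision process (MDP) and let $H\to\infty$. Let $D_0(t)$ and $D_1(t)$ be the per-step KL divergences of $P_{t\theta^\star}$ from $P_0$ and from $P_{\theta^\star}$, respectively.

**Pairwise Splitting.** The first result identifies the limit.

**Theorem 1.1 (Informal).** *Let $n=e^{\alpha H+o(H)}$. If $\alpha<D_1(1/2)$, then*

$$
\hat\theta_2\to 2t_\alpha\,\theta^\star,\qquad\text{where } t_\alpha\in(1/2,1]\text{ solves }D_1(t_\alpha)=\alpha .
$$

*In particular, $\hat\theta_2\to2\theta^\star$ for every subexponential $n$. If $\alpha>D_1(1/2)$, then $\hat\theta_2\to\theta^\star$.*

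Here is the intuition for the factor two. The loss of a demonstration comes almost entirely from competitors whose return is close to its own. The density of competitors whose return exceeds it by $z$ is locally proportional to $e^{-z}$. So at $\theta=\lambda\theta^\star$, with $\lambda>1$, the loss is proportional to

$$
\int_{\mathbb R} e^{-z}\log(1+e^{\lambda z})\,dz=\frac{\pi}{\sin(\pi/\lambda)},
$$

which is smallest at $\lambda=2$. The worst demonstrations have the most close competitors, and they dominate the sum. Consistency returns only when some demonstration is poor enough to resemble a sample from $P_{\theta^\star/2}$.

Dividing the estimate by two does not restore efficiency, because its direction is also affected.

**Theorem 1.2 (Informal).** *For subexponential $n$, the direction of $\hat\theta_2$ has the same limiting distribution as that of the MLE from one demonstration. Its angular error is of order $1/\sqrt H$, against $1/\sqrt{nH}$ for the MLE.*

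The distortion can also change the policy.

**Theorem 1.3 (Informal).** *There is a four-state MDP in which, for all $C\le n\le e^{cH}$ and with high probability, the greedy policy of $\hat\theta_2$ has sub-optimality $H/3$, while that of the MLE is optimal.*

**$K$-wise Splitting.** One can instead compare each demonstration with every tuple of $K-1$ competitors.

**Theorem 1.4 (Informal).** *Let $K=e^{\kappa H+o(H)}$. The $K$-wise estimator converges to $2t_\alpha\theta^\star$ if $\alpha<D_1(1/2)$ and $\kappa<D_0(t_\alpha)$. Outside the closure of this region, it converges to $\theta^\star$.*

### 1.2 Related Work

**Rank Breaking and Inverse Reinforcement Learning.** Error bounds and asymptotic variances for split rankings are given by Hajek et al. (2014), Khetan and Oh (2016), Zhu et al. (2023), and Han and Xu (2023). Their guarantees require a bounded reward range or degrade with it. Here the range grows with $H$, and the number of alternatives grows exponentially. Recent guarantees for learning from demonstrations (Foster et al., 2024; Schlaginhaufen and Kamgarpour, 2026) concern likelihood-based and min-max estimators.

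**Contrastive Estimation.** The pairwise loss is the one-vs-each objective of Titsias (2016), who proves that it is minimized by the MLE when every alternative has its own parameter. He also finds a factor two for a different objective, Bouchard's bound with two classes. That bias persists with infinite data. Our $K$-wise loss is the ranking objective of noise-contrastive estimation (NCE), averaged over the negatives. Ma and Collins (2018) prove that ranking NCE is consistent for every $K$ and approaches efficiency as $K\to\infty$, with the model fixed.

The closest negative results concern binary NCE when data and noise are far apart (Rhodes et al., 2020; Liu et al., 2022; Lee et al., 2022). In particular, Lee et al. exhibit product distributions whose asymptotic variance is exponential in the dimension. An asymptotic variance describes an estimator once it is near the truth. For the ranking objective, we determine when it gets there and what it converges to before then. To our knowledge, the doubled limit, the threshold $D_1(1/2)$ for this estimator, and its reduction to the worst observation are new.

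**Sums of Random Exponentials.** Domination of a sum by its extreme terms is the mechanism of the random energy model (Derrida, 1981; Ben Arous et al., 2005). Our use of moments of order slightly above one comes from that literature. The threshold $\kappa=D_0(1)$ is the importance sampling threshold of Chatterjee and Diaconis (2018). Appendix A combines the tilting method of Bahadur and Rao (1960) with a local limit theorem of the type in Stone (1965), proved by the classical transfer-matrix method.

## 2 Preliminaries

**Notations.** Limits are taken as $H\to\infty$, and random quantities converge in probability unless stated otherwise. We write $\Rightarrow$ for convergence in distribution, and "w.h.p." for "with probability tending to one". Positive constants $c,C$ do not depend on $H,n,K$ and may change between lines. Norms are Euclidean, and $\operatorname{dir}(\theta)=\theta/\|\theta\|$.

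### 2.1 Markov decision processes

The state space $\mathcal S$ and action space $\mathcal A$ are finite. The transition $f:\mathcal S\times\mathcal A\to\mathcal S$ is deterministic. Rewards are $r_\theta(s,a)=\langle\theta,\phi(s,a)\rangle$, with $\|\phi(s,a)\|\le L$. Let $\mathcal T$ be the set of $H$-step trajectories from an initial state $s_0$. A trajectory has cumulative feature $X=\sum_h\phi(s_h,a_h)$ and true return $Y=\langle\theta^\star,X\rangle$.

Let $\mathcal G$ be the additive group generated by the vectors $X(\omega)-X(\omega')$, where $\omega,\omega'$ are closed walks at $s_0$ of equal length.

**Assumption 2.1.**

1. The transition graph is strongly connected and aperiodic.
2. $\mathcal G$ spans $\mathbb R^d$.
3. $\langle\theta^\star,\mathcal G\rangle$ is dense in $\mathbb R$.

The second condition ensures identifiability. The third excludes lattice-valued returns; for $d\ge2$, it follows from the second for almost every $\theta^\star$. The assumption is in force everywhere except Section 3.2, which treats an explicit instance.

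### 2.2 Sampling Procedure and Comparison Model

Fix a reference policy $\mu(a\mid s)>0$, with trajectory law $P_0$, and set

$$
P_\theta(\tau)=e^{\langle\theta,X(\tau)\rangle-A_H(\theta)}P_0(\tau),\qquad A_H(\theta)=\log\mathbb E_0e^{\langle\theta,X\rangle}.
$$

Uniform $\mu$ gives the max-entropy model of the introduction. We observe $n\ge1$ independent demonstrations from $P_{\theta^\star}$, with features $X_i$ and unobserved returns $Y_i$.

For $K\ge2$, let $X'_1,\dots,X'_{K-1}$ be the features of independent trajectories from $P_0$. Define

$$
F_K(\theta,x)=\mathbb E\log\Big(1+\sum_{j=1}^{K-1}e^{\langle\theta,X'_j-x\rangle}\Big),\qquad \ell_K(\theta)=\sum_{i=1}^nF_K(\theta,X_i).
$$

Let $\hat\theta_K$ be any minimizer of $\ell_K$ over $\mathbb R^d$. Our proofs show that minimizers exist w.h.p., and the conclusions apply to all of them. We assume

$$
H^{-1}\log n\to\alpha\in[0,\infty),\qquad H^{-1}\log K\to\kappa\in[0,\infty).
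$$

By Lemma A.1, the limit $A=\lim A_H/H$ exists, is smooth, and has positive definite Hessian. Put $\Sigma=\nabla^2A(\theta^\star)$ and $\psi(t)=A(t\theta^\star)$. The per-step KL divergence is

$$
D(\eta\|\theta)=\lim H^{-1}\mathsf{KL}(P_\eta\|P_\theta)=A(\theta)-A(\eta)-\langle\nabla A(\eta),\theta-\eta\rangle .
$$

For $t\in[0,1]$, let

$$
\begin{aligned}
D_0(t)&=D(t\theta^\star\|0)=t\psi'(t)-\psi(t),\\
D_1(t)&=D(t\theta^\star\|\theta^\star)=\psi(1)-\psi(t)-(1-t)\psi'(t).
\end{aligned}
$$

Since $\psi''>0$, the function $D_0$ increases strictly from zero and $D_1$ decreases strictly to zero. For $\alpha\le D_1(0)$, write $t_\alpha=D_1^{-1}(\alpha)$.

### 2.3 Organization

Section 3 treats pairwise splitting and the policy it induces. Section 4 treats $K$-wise splitting. Appendix A analyzes the loss of one demonstration, and Appendix B contains the remaining proofs.

## 3 Learning from Pairwise Splitting

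### 3.1 Algorithms: MLE and Split MLE

Our benchmark is the MLE, which solves $\nabla A_H(\theta)=n^{-1}\sum_iX_i$. It has the usual exponential-family behavior.

**Lemma 3.1.** *For every sequence $n\ge1$,*

$$
\sqrt{nH}\,(\hat\theta_{\mathsf{MLE}}-\theta^\star)\Rightarrow\mathcal N(0,\Sigma^{-1}).
$$

Thus one long demonstration suffices for consistency of the MLE. The split estimator needs exponentially many.

**Theorem 3.2.**

*(a) If $\alpha<D_1(1/2)$, then $\hat\theta_2\to2t_\alpha\theta^\star$.*

*(b) If $\alpha>D_1(1/2)$, then $\|\hat\theta_2-\theta^\star\|\le e^{-cH}$ w.h.p., for some $c>0$.*

The proofs are in Appendices B.1, B.2 and B.5.

We next examine the direction of the estimate. Let $i_*$ minimize the true return $Y_i$, and let $\hat\eta$ be the MLE computed from demonstration $i_*$ alone. Let $\Pi$ be the orthogonal projection onto $(\theta^\star)^\perp$, and put $V=\Pi\Sigma^{-1}\Pi/\|\theta^\star\|^2$.

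**Theorem 3.3.** *If $d\ge2$ and $\alpha=0$, then*

$$
\sqrt H\,\big(\operatorname{dir}(\hat\theta_2)-\operatorname{dir}(\hat\eta)\big)\to0,
\qquad
\sqrt H\,\big(\operatorname{dir}(\hat\theta_2)-\operatorname{dir}(\theta^\star)\big)\Rightarrow\mathcal N(0,V).
$$

The proof is in Appendix B.3. By Lemma 3.1, the direction of the MLE has the same limit $\mathcal N(0,V)$ under the scaling $\sqrt{nH}$. After splitting, $n$ demonstrations are asymptotically worth exactly one.

**Remark 3.4 (The dependence on $|\mathcal T|$).** For uniform $\mu$, the covariance in the IRL bound of Zhu et al. (2023) is $\Sigma_{\mathcal D}=2\nabla^2A_H(0)$, whose eigenvalues are of order $H$. Lemma 3.1 gives $\|\hat\theta_{\mathsf{MLE}}-\theta^\star\|_{\Sigma_{\mathcal D}}=O_P(n^{-1/2})$. The split estimator has error of order $\sqrt H$ in this norm whenever $\alpha<D_1(1/2)$. Any bound $C_H/\sqrt n$ that holds for it at all $n$, with fixed confidence, must therefore have

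$$
C_H\ge e^{HD_1(1/2)/2-o(H)}.
$$

This is a positive power of $|\mathcal T|=|\mathcal A|^H$. In our setting, splitting introduces a dependence on $|\mathcal T|$ that the MLE does not have.

**Remark 3.5 (The choice of loss).** Replace $\log(1+e^z)$ by a positive, differentiable, convex function $h$ satisfying $h'(z)=e^zh'(-z)$ and $h(z)\le Ce^{z/2-c|z|}$. The first condition makes $\theta^\star$ a population minimizer. In Lemma A.3, the factor $\pi/\sin(\pi s)$ becomes $\int e^{-sz}h'(z)\,dz$ for $s$ near $1/2$. This function is strictly convex and symmetric about $1/2$. Hence Appendix B.2 applies with small $\varepsilon$, and Theorem 3.2(a) holds for every such loss.

**Remark 3.6 (The choice of reference policy).** Consider a single state, a demonstrator with logits $\langle\theta^\star,\phi\rangle$, and a reference policy with logits $\langle\theta_0,\phi\rangle$. Suppose $\theta^\star-\theta_0$ satisfies Assumption 2.1 and $\alpha=0$. The fitted policy then has limiting parameter $2\theta^\star-\theta_0$. So one round of self-play, with unit regularization and exact averaging over the generated responses, reflects the reference parameter through the demonstrator's.

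**Remark 3.7 (Sampling the comparisons).** Our estimator uses all comparisons, as proposed by Zhu et al. Suppose instead that $\alpha=0$ and only $e^{o(H)}$ competitors are sampled. By Lemma A.1(b), w.h.p. every competitor has lower true return than every demonstration. The unconstrained loss then has no minimizer.

### 3.2 Failure of the Induced Policy

Multiplying the whole reward by two leaves the greedy policy unchanged. With several initial states, however, splitting can multiply different coordinates by different factors.

Let initial states be drawn from $\rho$, and compare each demonstration with all trajectories from its own initial state. Write $\mathsf{SubOpt}(\pi)=J(\pi^\star)-J(\pi)$, where $J$ is the expected true return. Let $\hat\pi_2$ and $\hat\pi_{\mathsf{MLE}}$ be optimal for the respective estimated rewards.

**Theorem 3.8.** *There is a deterministic MDP with four states, three actions and $d=2$, and there are constants $c,C>0$, with the following property. For all $H\ge C$ and $C\le n\le e^{cH}$, with probability at least $0.99$,*

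$$
\mathsf{SubOpt}(\hat\pi_2)=H/3\qquad\text{and}\qquad\mathsf{SubOpt}(\hat\pi_{\mathsf{MLE}})=0.
$$

The proof is in Appendix B.4. One coordinate is learned correctly from a short task, while the other is learned from a long task and nearly doubled. A third task trades the two coordinates against each other. It supplies a third of the data, but its contribution to the split loss is too small to correct the error.

## 4 Learning from $K$-wise Splitting

For fixed $H$, the function $F_K(\theta,x)-\log(K-1)$ converges as $K\to\infty$ to the likelihood loss $A_H(\theta)-\langle\theta,x\rangle$. We now find how large $K$ must be to remove the distortion. For $\kappa\le D_0(1)$, define

$$
t^\circ(\kappa)=\max\{1/2,\ D_0^{-1}(\kappa)\},\qquad \alpha_c(\kappa)=D_1(t^\circ(\kappa)).
$$

**Theorem 4.1.**

*(a) If $\kappa<D_0(1)$ and $\alpha<\alpha_c(\kappa)$, then $\hat\theta_K\to2t_\alpha\theta^\star$. If also $\alpha=0$ and $d\ge2$, both conclusions of Theorem 3.3 hold for $\hat\theta_K$.*

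*(b) If $\kappa\le D_0(1)$ and $\alpha>\alpha_c(\kappa)$, then $\|\hat\theta_K-\theta^\star\|\le e^{-cH}$ w.h.p., for some $c>0$.*

*(c) If $\kappa>D_0(1)$, then $\hat\theta_K\to\theta^\star$ for every $\alpha\ge0$.*

The proof is in Appendix B.5. There are three regimes.

| Size of the comparisons | Critical exponent of $n$ | Behavior of the limit |
|---|---|---|
| $\kappa\le D_0(1/2)$ | $D_1(1/2)$, as for pairs | moves continuously from $2\theta^\star$ to $\theta^\star$ |
| $\kappa=D_0(t)$, with $1/2<t<1$ | $D_1(t)$ | moves from $2\theta^\star$ to $2t\theta^\star$, then jumps to $\theta^\star$ |
| $\kappa>D_0(1)$ | one demonstration suffices | always $\theta^\star$ |

In the middle regime, the boundary $(D_0(t),D_1(t))$ is the classical trade-off between the two error exponents for testing $P_0$ against $P_{\theta^\star}$ (Hoeffding, 1965).

## 5 Conclusion

Splitting a long demonstration into comparisons preserves the population minimizer, but reaching that minimizer takes exponentially many demonstrations. At subexponential sample sizes, the estimator doubles the reward and takes its direction from the worst demonstration. Several questions remain.

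1. We have not treated the critical boundary or lattice-valued returns.
2. The MDP and dimension are fixed. Growing dimension and nonlinear rewards require further work.
3. Our competitors are drawn independently of the demonstration. It would be useful to characterize the demonstration-dependent schemes, such as local edits, that retain the efficiency of the MLE.

## A Analysis for a Single Demonstration

For $\eta\in\mathbb R^d$, define the typical set $B_\eta=\{x:\|x-H\nabla A(\eta)\|\le H^{2/3}\}$.

**Lemma A.1.**

*(a) $A$ is real analytic, $A(0)=0$, and $\nabla^2A\succ0$. On compact sets, $A_H-HA$ and its derivatives of order at most three are bounded uniformly in $H$.*

*(b) For fixed $\eta$ and $0\le r\le H$, we have $P_\eta(\|X-H\nabla A(\eta)\|>r)\le Ce^{-cr^2/H}$.*

*(c) For fixed $\eta,\theta$, we have $dP_\theta/dP_\eta=e^{-HD(\eta\|\theta)+o(H)}$ uniformly on $\{X\in B_\eta\}$. In particular, $P_\theta(X\in B_\eta)=e^{-HD(\eta\|\theta)+o(H)}$.*

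*Proof.* For $\zeta\in\mathbb C^d$, set

$$
M(\zeta)_{ss'}=\sum_{a:f(s,a)=s'}\mu(a\mid s)\,e^{\zeta^\top\phi(s,a)}.
$$

Then $\mathbb E_0e^{\zeta^\top X}=(M(\zeta)^H\mathbf 1)_{s_0}$. For real $\theta$, the matrix $M(\theta)$ is primitive. Its Perron root, which we denote by $e^{A(\theta)}$, is simple and strictly dominant. Analytic perturbation gives, uniformly in a complex neighborhood of $\theta$,

$$
\mathbb E_0e^{\zeta^\top X}=e^{HA(\zeta)}\big(b(\zeta)+O(e^{-cH})\big),\tag{1}
$$

where $A$ and $b$ are analytic and $b(\theta)>0$. Cauchy's estimates give the bounds in (a). Since $M(0)$ is stochastic, $A(0)=0$.

Take $u\in\mathbb R^d$ and distinct closed walks $\omega,\omega'$ at $s_0$ of common length $m$. Put $\Delta=\langle u,X(\omega)-X(\omega')\rangle$. The entries of $M(\theta+i\xi u)^m$ are bounded in modulus by those of $M(\theta)^m$. In the entry $(s_0,s_0)$, the two walks create a deficit of at least $c(1-\cos\xi\Delta)$. The Perron root of a primitive matrix has positive derivative in each entry. Hence the spectral radius satisfies

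$$
\operatorname{spr}M(\theta+i\xi u)\le e^{A(\theta)}\big(1-c(1-\cos\xi\Delta)\big).\tag{2}
$$

For $u\ne0$, Assumption 2.1 lets us choose $\Delta\ne0$. For small $\xi$, the left side of (2) equals $\exp(A(\theta)-\xi^2u^\top\nabla^2A(\theta)u/2+O(\xi^4))$. Thus $\nabla^2A(\theta)\succ0$.

By (a), each coordinate of $X-H\nabla A(\eta)$ has moment generating function at most $Ce^{CHs^2}$ under $P_\eta$, for $|s|\le1$. Chernoff's bound gives (b). Part (c) follows from the formula for $dP_\theta/dP_\eta$, together with (a) and (b). ∎

We will use two consequences of (a). For fixed $t\in[0,1]$,

$$
\mathbb E_0e^{t(Y-H\psi'(t))}=e^{-HD_0(t)+O(1)},\qquad
\mathbb E_{\theta^\star}e^{-(1-t)(Y-H\psi'(t))}=e^{-HD_1(t)+O(1)}.\tag{3}
$$

**Lemma A.2.** *Let $\eta_H\to\eta$ and $\theta_H\to\lambda\theta^\star$, with $\lambda>0$. Let $U=\langle\theta_H,X\rangle$ have mean $m_H$ and variance $\sigma_H^2$ under $P_{\eta_H}$.*

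*(a) $\sup_yP_{\eta_H}(U\in[y,y+1])\le C/\sqrt H$.*

*(b) If $(y_H-m_H)/\sigma_H\to z\in\mathbb R$, then*

$$
\sqrt{2\pi}\,\sigma_H\,\mathbb E_{\eta_H}g(U-y_H)\to e^{-z^2/2}\int g .
$$

*Here $g$ is either the indicator of a bounded interval or a continuous function with $|g(x)|\le Ce^{-c|x|}$.*

*Proof.* By Lemma A.1, $\sigma_H^2$ is of order $H$. Let $\chi_H$ be the characteristic function of $U-m_H$. Equation (1) gives $\chi_H(\xi/\sigma_H)\to e^{-\xi^2/2}$. It also gives $|\chi_H(\xi)|\le Ce^{-cH\xi^2}$ on some interval $|\xi|\le\delta$.

For each $\xi\ne0$, density of $\langle\theta^\star,\mathcal G\rangle$ provides walks with $\xi\lambda\langle\theta^\star,X(\omega)-X(\omega')\rangle\notin2\pi\mathbb Z$. By (2), the matrix $e^{-A(\eta)}M(\eta+i\xi\lambda\theta^\star)$ has spectral radius below one. Fix $R>\delta$. By compactness, some fixed power of $e^{-A(\eta_H)}M(\eta_H+i\xi\theta_H)$ has norm at most $1/2$ for all $\delta\le|\xi|\le R$ and all large $H$. So $\chi_H$ is exponentially small on that range.

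The function $k(x)=(\sin^2x+\sin^2(\sqrt2x))/x^2$ is positive and integrable, and its Fourier transform is continuous with compact support. Fourier inversion and the bounds above give $\sup_y\mathbb E\,k(U-y)\le C/\sqrt H$, which proves (a). With dominated convergence, they also give, for every real $w$,

$$
\sqrt{2\pi}\,\sigma_H\,\mathbb E\big[k(U-y_H)e^{iw(U-y_H)}\big]\to e^{-z^2/2}\int k(x)e^{iwx}dx .
$$

By Lévy's continuity theorem, the corresponding finite measures converge weakly. Testing against $g/k$ proves (b) for compactly supported $g$. Part (a) controls the tails in the remaining case. ∎

Define

$$
I(\theta,x)=\sup_{s\in\mathbb R}\{s\langle\theta,x\rangle-A_H(s\theta)\}.
$$

This exponent is unchanged when $\theta$ is rescaled. The scale of the estimator is therefore determined by the prefactor in the next lemma.

**Lemma A.3.** *Suppose $\theta_H\to\lambda\theta^\star$, $\|x_H\|\le LH$, and $\langle\theta^\star,x_H\rangle/H\to\psi'(t)$, where $0<t<\lambda$. Then $I(\theta_H,x_H)=HD_0(t)+o(H)$, the supremum is attained at some $s_H\to t/\lambda$, and*

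$$
F_2(\theta_H,x_H)=(1+o(1))\,\frac{e^{-I(\theta_H,x_H)}}{t\sqrt{2\pi H\psi''(t)}}\cdot\frac{\pi}{\sin(\pi t/\lambda)}.\tag{4}
$$

*Moreover, for all large $H$ and every $x$,*

$$
F_2(\theta_H,x)\le Ce^{-s_H\langle\theta_H,x-x_H\rangle}F_2(\theta_H,x_H).\tag{5}
$$

*Proof.* The increasing functions $s\mapsto H^{-1}\langle\theta_H,\nabla A_H(s\theta_H)\rangle$ converge locally uniformly to the strictly increasing function $\lambda\psi'(s\lambda)$. This proves the claims about $s_H$ and $I$.

Put $g_s(z)=e^{-sz}\log(1+e^z)$. A change of measure gives

$$
F_2(\theta_H,x)=e^{-I(\theta_H,x_H)-s_H\langle\theta_H,x-x_H\rangle}\ \mathbb E_{s_H\theta_H}\,g_{s_H}\big(\langle\theta_H,X-x\rangle\big).
$$

At $x=x_H$, the argument of $g_{s_H}$ has mean zero and variance $(1+o(1))H\lambda^2\psi''(t)$. For $s=t/\lambda\in(0,1)$, we have $g_s(z)\le Ce^{-c|z|}$ and $|g_{s_H}(z)-g_s(z)|\le o(1)e^{-c|z|}$. Integration by parts gives

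$$
\int g_s=\frac1s\int_0^\infty\frac{w^{-s}}{1+w}\,dw=\frac{\pi}{s\sin\pi s}.
$$

Lemma A.2 now yields (4). For general $x$, Lemma A.2(a) bounds the expectation by $C/\sqrt H$, which yields (5). ∎

These lemmas also hold along subsequences. Their estimates are therefore uniform over any family in which every sequence has a subsequence satisfying the hypotheses.

**Lemma A.4.** *For all $\theta,x,K$,*

$$
(K-1)F_2\,\big(1-(K-1)F_2\big)\le F_K\le(K-1)F_2 .
$$

*Proof.* Let $W_j=e^{\langle\theta,X_j'-x\rangle}$ and $S_j=W_1+\dots+W_j$. Then

$$
\log(1+S_{K-1})=\sum_{j=1}^{K-1}\log\Big(1+\frac{W_j}{1+S_{j-1}}\Big).
$$

The $j$th term is at most $\log(1+W_j)$, which gives the upper bound. By concavity, it is at least $\log(1+W_j)/(1+S_{j-1})$. The lower bound follows from independence and

$$
\mathbb E(1+S_{j-1})^{-1}\ge1-\mathbb E\log(1+S_{j-1})\ge1-(K-1)F_2.\qquad∎
$$

## B Remaining Proofs

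We use two facts about convex functions. First, suppose a convex function is strictly larger everywhere on the boundary of a compact convex set than at some interior point. Then it has global minimizers, and all of them lie in that set. Second, random convex functions that converge pointwise in probability on an open convex set converge uniformly in probability on its compact subsets (Pollard, 1991).

### B.1 Proof of Lemma 3.1

By Lemma A.1(a), the log moment generating function of $(nH)^{-1/2}\sum_i(X_i-\nabla A_H(\theta^\star))$ converges to $w^\top\Sigma w/2$. So this vector converges in distribution to $\mathcal N(0,\Sigma)$.

The maps $\nabla A_H/H$ converge to $\nabla A$ with two derivatives, locally uniformly. Suppose $\eta_H\to\theta^\star$ and $x_H-\nabla A_H(\eta_H)=o(H)$. The inverse function theorem gives

$$
(\nabla A_H)^{-1}(x_H)=\eta_H+H^{-1}(\Sigma^{-1}+o(1))\big(x_H-\nabla A_H(\eta_H)\big).\tag{6}
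$$

Apply this with $\eta_H=\theta^\star$ and $x_H=n^{-1}\sum_iX_i$. ∎

### B.2 Proof of Theorem 3.2(a)

The result follows from the next lemma and convexity, since $\varepsilon$ can be arbitrarily small.

**Lemma B.1.** *Let $t=t_\alpha>1/2$ and $0<\varepsilon<t\|\theta^\star\|$. Let $\Theta$ be the closed ball of radius $\varepsilon$ around $2t\theta^\star$. Put $\lambda_\pm=2t\pm\varepsilon/\|\theta^\star\|$, and fix $b>0$ with $1+b<\min_\pm1/\sin(\pi t/\lambda_\pm)$. Then w.h.p.*

$$
\min_\Theta\ell_2=e^{-HD_0(t)+o(H)},\qquad \min_{\partial\Theta}\ell_2\ge(1+b)\min_\Theta\ell_2 .
$$

*Proof.* Write $Z_i=Y_i-H\psi'(t)$.

**Locating the worst demonstrations.** There is a deterministic sequence $\epsilon_H\to0$ for which the following hold w.h.p.:

- **(E1)** Some $i$ satisfies $\|X_i-H\nabla A(t\theta^\star)\|\le\epsilon_HH$.
- **(E2)** Every $i$ satisfies $Z_i\ge-\epsilon_HH$.
- **(E3)** $\sum_ie^{-(1-t)Z_i}\le e^{\epsilon_HH}$.

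By a diagonal argument, it suffices to prove these for each fixed $\epsilon>0$.

If $t=1$, (E1) follows from Lemma A.1(b). If $t<1$, take $t'\in(t,1)$ close to $t$. Then $nP_{\theta^\star}(X\in B_{t'\theta^\star})=e^{H(\alpha-D_1(t'))+o(H)}\to\infty$, so w.h.p. some demonstration lies in $B_{t'\theta^\star}$.

For (E2), take $t'<t$ close to $t$. Equation (3) and Markov's inequality give $nP_{\theta^\star}(Y\le H\psi'(t'))\le e^{H(\alpha-D_1(t'))+o(H)}\to0$.

For (E3), the sum has expectation $e^{o(H)}$ by (3).

The rest of the proof is deterministic. It applies to any sequence of datasets satisfying (E1)–(E3).

**Bounding the loss near $2t\theta^\star$.** The inequality $\log(1+e^z)\le e^{z/2}$ gives $F_2(\theta,x)\le e^{A_H(\theta/2)-\langle\theta,x\rangle/2}$. This exponent is $LH$-Lipschitz in $\theta$ when $\|x\|\le LH$. Hence

$$
F_2(\theta,X_i)\le C\exp\big(-HD_0(t)-tZ_i+LH\|\theta-2t\theta^\star\|\big).\tag{7}
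$$

Since $2t-1>0$, (E2) and (E3) imply, for every fixed $\delta>0$,

$$
\sum_ie^{-tZ_i}\le e^{o(H)},\qquad \sum_{i:Z_i>\delta H}e^{-tZ_i}\le e^{-(2t-1)\delta H+o(H)}.\tag{8}
$$

In particular, $\ell_2(2t\theta^\star)\le e^{-HD_0(t)+o(H)}$.

**Identifying the direction.** Let $\theta_H\in\Theta$ converge to $\theta_\infty$, and let $X_i$ be the demonstration in (E1). If $\theta_\infty=\lambda\theta^\star$, then $\lambda>t$. Lemma A.3 gives $\ell_2(\theta_H)\ge F_2(\theta_H,X_i)=e^{-HD_0(t)+o(H)}$.

Otherwise, $\theta_\infty$ and $\theta^\star$ are linearly independent. Choose $w$ with

$$
\langle\theta_\infty,\nabla^2A(t\theta^\star)w\rangle>0>\langle\theta^\star,\nabla^2A(t\theta^\star)w\rangle .
$$

The gradient of $D(\eta\|0)$ in $\eta$ is $\nabla^2A(\eta)\eta$. So for small $s>0$, the point $\eta=t\theta^\star+sw$ satisfies

$$
D(\eta\|0)<D_0(t),\qquad\langle\theta_\infty,\nabla A(\eta)-\nabla A(t\theta^\star)\rangle>0.
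$$

For large $H$, every $x\in B_\eta$ then has $\langle\theta_H,x-X_i\rangle\ge0$. Consequently,

$$
\ell_2(\theta_H)\ge(\log2)\,P_0(X\in B_\eta)\ge e^{-HD_0(t)+cH}.\tag{9}
$$

Together with compactness of $\Theta$, the two cases prove the first assertion.

**Identifying the scale.** Suppose the second assertion fails along a subsequence. Then there are $\theta_H\in\partial\Theta$ with $\ell_2(\theta_H)<(1+b)\min_\Theta\ell_2$, and we may assume that they converge. By (9), their limit is $\lambda\theta^\star$ with $\lambda\in\{\lambda_-,\lambda_+\}$.

Set $\tilde\theta_H=(2t/\lambda)\theta_H$. This converges to $2t\theta^\star$, so it lies in $\Theta$ for large $H$. By (7), (8) and the first assertion, there is $\delta_H\to0$ such that the demonstrations with $Z_i>\delta_HH$ contribute a vanishing fraction of $\ell_2(\tilde\theta_H)$.

For the remaining demonstrations, (E2) gives $Y_i/H\to\psi'(t)$ uniformly. Also $I(\theta_H,X_i)=I(\tilde\theta_H,X_i)$. Hence (4) gives, uniformly over those demonstrations,

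$$
\frac{F_2(\theta_H,X_i)}{F_2(\tilde\theta_H,X_i)}\to\frac1{\sin(\pi t/\lambda)}>1+b .
$$

Summing yields $\ell_2(\theta_H)>(1+b)\ell_2(\tilde\theta_H)$ for large $H$, a contradiction. ∎

### B.3 Proof of Theorem 3.3

Let $j_i=\lfloor Y_i\rfloor$ and $j_*=j_{i_*}$. Since $\log n=o(H)$, Lemma A.1(b) gives $\delta_H\to0$ such that w.h.p. every $j_i$ lies in

$$
\mathcal J=\{j\in\mathbb Z:|j-H\psi'(1)|\le\delta_HH\}.
$$

We work on this event. For $j\in\mathcal J$, define $t(j)$ by $\langle\theta^\star,\nabla A_H(t(j)\theta^\star)\rangle=j$, and put $m(j)=\nabla A_H(t(j)\theta^\star)$. By Lemma A.1(a), $t(j)\to1$ uniformly, and $\|m(j)-m(k)\|\le C|j-k|$ on $\mathcal J$.

**Conditioning on the return.** Put

$$
p_j=P_{\theta^\star}(\lfloor Y\rfloor=j),\qquad \Sigma_\perp=\Sigma-\frac{\Sigma\theta^\star\theta^{\star\top}\Sigma}{\theta^{\star\top}\Sigma\theta^\star}.
$$

We claim that, for each fixed integer $k$ and vector $w$, uniformly over $j\in\mathcal J$,

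$$
\frac{p_{j+k}}{p_j}\to1,\qquad
\mathbb E_{\theta^\star}\Big[e^{\langle w,X-m(j)\rangle/\sqrt H}\,\Big|\,\lfloor Y\rfloor=j\Big]\to e^{w^\top\Sigma_\perp w/2}.\tag{10}
$$

The density $dP_{\theta^\star}/dP_{t(j)\theta^\star}$ is proportional to $e^{(1-t(j))(Y-j)}$, which is $1+o(1)$ when $Y-j$ is bounded. So both limits may be computed under $P_{t(j)\theta^\star}$. The first then follows from Lemma A.2(b). For the second, changing measure gives

$$
\mathbb E_{t(j)\theta^\star}\big[e^{\langle w,X-m(j)\rangle/\sqrt H}\,\mathbf 1\{\lfloor Y\rfloor=j\}\big]
=e^{w^\top\Sigma w/2+o(1)}\,P_{t(j)\theta^\star+w/\sqrt H}(\lfloor Y\rfloor=j).
$$

Under the last measure, the mean of $Y$ is $j+\sqrt H(\theta^{\star\top}\Sigma w+o(1))$. Lemma A.2(b) applies with $z^2=(\theta^{\star\top}\Sigma w)^2/(\theta^{\star\top}\Sigma\theta^\star)$. Dividing by the case $w=0$ proves (10).

**The worst demonstration is isolated.** We next show that

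$$
\sum_{i\ne i_*}e^{-(j_i-j_*)/2}\to0.\tag{11}
$$

We may assume $n\ge2$. Let $Q_j=P_{\theta^\star}(Y<j)$. By (10), $p_{j+k}\le e^{k/4}p_j$ whenever $k\ge0$, both indices lie in $\mathcal J$, and $H$ is large. Summing over the possible pairs $(i_*,i)$, the expectation of the sum in (11), on our event, is at most

$$
Cn^2\sum_{j\in\mathcal J}p_j^2(1-Q_j)^{n-2}.
$$

For every fixed $k$, we have $Q_j\ge p_{j-1}+\dots+p_{j-k}$. Thus (10) implies $h_H:=\max_{j\in\mathcal J}p_j/Q_j\to0$. Once $h_H\le1$, every $u\in[Q_j,Q_{j+1}]$ satisfies $u/2\le Q_j\le u$. Since $Q_{j+1}-Q_j=p_j$, the last display is at most

$$
Cn^2h_H\int_0^1u\,e^{-(n-2)u/2}\,du\le Ch_H .
$$

This proves (11).

In particular, w.h.p. the minimum of the $j_i$ is unique, and so $(j_i)_i$ determines $i_*$. Conditionally on $(j_i)_i$, the demonstrations are independent and have the conditional laws in (10). Put $G_i=(X_i-m(j_i))/\sqrt H$. It follows that $G_{i_*}\Rightarrow\mathcal N(0,\Sigma_\perp)$. It also follows that $\mathbb E[e^{R\|G_i\|}\mid (j_k)_k]$ is uniformly bounded for each fixed $R$ and large $H$.

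By (6),

$$
\hat\eta=t(j_*)\theta^\star+H^{-1/2}\big(\Sigma^{-1}G_{i_*}+o_P(1)\big).\tag{12}
$$

Since $\Pi\Sigma^{-1}\Sigma_\perp\Sigma^{-1}\Pi=\Pi\Sigma^{-1}\Pi$, we obtain

$$
\sqrt H\big(\operatorname{dir}(\hat\eta)-\operatorname{dir}(\theta^\star)\big)\Rightarrow\mathcal N(0,V).\tag{13}
$$

**The worst demonstration dominates the loss.** Fix $\varepsilon>0$, and consider the truncated cone

$$
\mathcal R=\Big\{\lambda\big(\hat\eta+w/\sqrt H\big):\ \tfrac32\le\lambda\le3,\ \ w^\top\Sigma\theta^\star=0,\ \ \|w\|\le\varepsilon\Big\}.
$$

It is compact and convex, and w.h.p. contains $2\hat\eta$ in its interior.

By (12), there is a constant $R$ such that the following holds outside an event of arbitrarily small probability: $\|G_{i_*}\|\le R$, and each $\theta\in\mathcal R$ has the form $\lambda(t(j_*)\theta^\star+w'/\sqrt H)$ with $\|w'\|\le R$.

Apply Lemma A.3 with $x_H=X_{i_*}$ and $t=1$. Its tilt satisfies $s_H\lambda\to1$ uniformly on $\mathcal R$. For large $H$,

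$$
\begin{aligned}
s_H\langle\theta,X_i-X_{i_*}\rangle
&=s_H\lambda\Big[t(j_*)(Y_i-Y_{i_*})+\frac{\langle w',m(j_i)-m(j_*)\rangle}{\sqrt H}+\langle w',G_i-G_{i_*}\rangle\Big]\\
&\ge\tfrac12(j_i-j_*)-2R\|G_i\|-C .
\end{aligned}
$$

By (5),

$$
\sup_{\theta\in\mathcal R}\ \sum_{i\ne i_*}\frac{F_2(\theta,X_i)}{F_2(\theta,X_{i_*})}\le C\sum_{i\ne i_*}e^{-(j_i-j_*)/2+2R\|G_i\|}.
$$

The right side tends to zero by (11) and Markov's inequality conditional on $(j_i)_i$. Thus $\ell_2(\theta)=(1+o_P(1))F_2(\theta,X_{i_*})$ uniformly on $\mathcal R$.

**Locating the minimizer.** Since $X_{i_*}=\nabla A_H(\hat\eta)$,

$$
I(\hat\eta,X_{i_*})-I(\theta,X_{i_*})=\min_s\big\{A_H(s\theta)-A_H(\hat\eta)-\langle\nabla A_H(\hat\eta),s\theta-\hat\eta\rangle\big\}.
$$

Write $s\lambda=1+r/\sqrt H$. For $|r|\le1$, Taylor's theorem and $w^\top\Sigma\theta^\star=0$ show that the expression in braces is

$$
\tfrac12r^2\,\theta^{\star\top}\Sigma\theta^\star+\tfrac12w^\top\Sigma w+o_P(1),
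$$

uniformly. By convexity in $r$, its minimum over $\mathbb R$ is $\frac12w^\top\Sigma w+o_P(1)$. Equation (4) now gives, uniformly on $\mathcal R$,

$$
\frac{\ell_2(\theta)}{\ell_2(2\hat\eta)}=\frac{e^{w^\top\Sigma w/2}}{\sin(\pi/\lambda)}+o_P(1).\tag{14}
$$

On $\partial\mathcal R$, the main term exceeds one by a fixed amount. Hence $\hat\theta_2\in\mathcal R$ w.h.p., which gives $\|\operatorname{dir}(\hat\theta_2)-\operatorname{dir}(\hat\eta)\|\le C\varepsilon/\sqrt H$ with $C$ independent of $\varepsilon$. Since $\varepsilon$ is arbitrary, this and (13) prove the theorem. ∎

### B.4 Proof of Theorem 3.8

**The instance.** Let $\mu$ be uniform, let $\rho$ be uniform on $\{s_1,s_2,s_3\}$, and let $\theta^\star=(1,1)$. The features and transitions are:

| State | $\phi(s,a_1)$ | $\phi(s,a_2)$ | $\phi(s,a_3)$ | Next state |
|---|---|---|---|---|
| $s_1$ | $(1,0)$ | $(0,0)$ | $(0,0)$ | $s_4$ |
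| $s_2$ | $(0,0)$ | $(0,1/4)$ | $(0,\sqrt2/4)$ | $s_2$ |
| $s_3$ | $(3,0)$ | $(0,2)$ | $(0,0)$ | $s_3$ |
| $s_4$ | $(0,0)$ | $(0,0)$ | $(0,0)$ | $s_4$ |

We will choose a small constant $c_0>0$. By a subsequence argument, it suffices to prove that the conclusions hold w.h.p. whenever $n,H\to\infty$ with $H^{-1}\log n\to\alpha\in[0,c_0]$.

Each initial state occurs $(1/3+o_P(1))n$ times. Grouping demonstrations by initial state, write

$$
\ell_2(\theta)=\ell^{(1)}(\theta_1)+\ell^{(2)}(\theta_2)+\ell^{(3)}(\theta).
$$

**The third task is negligible.** At $\theta=(1,2)$, the estimated rewards at $s_3$ are $3,4,0$. Their mean is $7/3$ under $\mu$. Under the demonstrator it is $(3e^3+4e^2)/(e^3+e^2+1)>3$.

So there is $\varepsilon\in(0,1/10)$ with the following property, provided $c_0$ is small enough. By Hoeffding's inequality and a union bound, w.h.p. every demonstration from $s_3$ satisfies

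$$
\langle\theta,X_i\rangle-\mathbb E_0\langle\theta,X\rangle\ge H/2\qquad\text{whenever }\|\theta-(1,2)\|_\infty\le2\varepsilon .
$$

For these $\theta$, the one-step rewards have range at most $5$. Use $\log(1+e^z)\le e^{sz}/s$ with $s=2/25$, followed by Hoeffding's lemma. This gives

$$
\ell^{(3)}(\theta)\le13n\,e^{-sH/2+25s^2H/8}=13n\,e^{-H/50}.\tag{15}
$$

**The first two tasks.** Suppose $N_1$ demonstrations from $s_1$ begin with $a_1$, and $N_0$ begin otherwise. Up to an additive constant,

$$
\ell^{(1)}(\theta_1)=\tfrac23N_1\log(1+e^{-\theta_1})+\tfrac13N_0\log(1+e^{\theta_1}).
$$

Its minimizer is $\theta_1'=\log(2N_1/N_0)\to1$. Its second derivative is of order $n$ on $[1-\varepsilon,1+\varepsilon]$. Thus w.h.p. its values at $1\pm\varepsilon$ exceed its minimum by at least one.

The task at $s_2$ satisfies Assumption 2.1 with $d=1$. Its one-step variance is at most $1/32$ under every tilt, so $D_0(1)=\int_0^1t\psi''(t)\,dt\le1/64$. Let $t=t_\alpha$ for this task. Decrease $c_0$ so that $2t>2-\varepsilon$ and $c_0<1/50-1/64$.

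Let $\theta_2'$ minimize $\ell^{(2)}$ on $[2t-\varepsilon,2t+\varepsilon]$. Apply Lemma B.1 conditionally on the initial states. W.h.p., the values of $\ell^{(2)}$ at both endpoints exceed $\ell^{(2)}(\theta_2')$ by at least $b\,e^{-H/64-o(H)}$.

**The two policies.** Both gaps eventually exceed the bound (15). Therefore $\ell_2$ is larger than $\ell_2(\theta_1',\theta_2')$ on the boundary of

$$
[1-\varepsilon,1+\varepsilon]\times[2t-\varepsilon,2t+\varepsilon],
$$

and $\hat\theta_2$ lies in this box. Throughout the box, both coordinates are positive and $3\theta_1<3.3<3.6<2\theta_2$. So $\hat\pi_2$ is optimal from $s_1$ and $s_2$. At $s_3$, it plays $a_2$ instead of $a_1$ and loses one unit per step. Its sub-optimality is $H/3$.

For the MLE, let $A^{(k)}$ be the one-step log partition function at $s_k$. Up to a term independent of $\theta$, the negative log likelihood divided by $nH$ converges pointwise to

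$$
\frac13\sum_{k=2,3}\big(A^{(k)}(\theta)-\langle\theta,\nabla A^{(k)}(\theta^\star)\rangle\big).
$$

This function is minimized at $\theta^\star$. It is strictly convex because the features at $s_3$ affinely span $\mathbb R^2$. Hence $\hat\theta_{\mathsf{MLE}}\to(1,1)$, and its greedy policy is optimal w.h.p. ∎

### B.5 Proof of Theorem 4.1 and Theorem 3.2(b)

**Part (a).** The hypotheses say that $t=t_\alpha>1/2$ and $\kappa<D_0(t)$. In Lemma B.1, take $\varepsilon$ small enough that $L\varepsilon<D_0(t)-\kappa$. By (7) and (E2),

$$
\sup_{\theta\in\Theta}\max_i\,(K-1)F_2(\theta,X_i)\to0.
$$

Lemma A.4 gives $\ell_K=(1+o_P(1))(K-1)\ell_2$ uniformly on $\Theta$. The multiplicative gap in Lemma B.1 therefore persists, and $\hat\theta_K\in\Theta$ w.h.p.

Now let $\alpha=0$. On the cone $\mathcal R$ of Appendix B.3, we have $F_2(\theta,X_i)\le\ell_2(\theta)=e^{-HD_0(1)+o_P(H)}$. Lemma A.4 transfers (14) to $\ell_K$, which proves the claims about the direction.

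**Part (b): bounding the gradient.** Put $t=t^\circ(\kappa)$, $\beta=\alpha-D_1(t)>0$, and $Z_i=Y_i-H\psi'(t)$. By (3),

$$
\Lambda:=(K-1)\,\mathbb E_0e^{t(Y-H\psi'(t))}=e^{H(\kappa-D_0(t))+o(H)}.
$$

Thus $\Lambda\le e^{o(H)}$, and $\Lambda=e^{o(H)}$ if $t>1/2$.

The vectors $\nabla F_K(\theta^\star,X_i)$ are independent and centered. To check the latter, let $X_0'$ be one more independent draw from $P_0$, and write $Y_j'=\langle\theta^\star,X_j'\rangle$. Then

$$
\mathbb E_{\theta^\star}\nabla F_K(\theta^\star,X)=e^{-A_H(\theta^\star)}\sum_{j=1}^{K-1}\mathbb E\,\frac{e^{Y_0'+Y_j'}(X_j'-X_0')}{\sum_{k=0}^{K-1}e^{Y_k'}}=0,
$$

because exchanging the indices $0$ and $j$ reverses the sign of the $j$th term.

For demonstration $i$, put $W_j=e^{Y_j'-Y_i}$ and $S=\sum_jW_j$. Since $S/(1+S)\le\min\{1,\sum_jW_j^t\}$,

$$
\|\nabla F_K(\theta^\star,X_i)\|\le2LH\min\{1,\Lambda e^{-tZ_i}\}\le\Lambda\,e^{o(H)}e^{-(1-t)Z_i}.
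$$

The last inequality is immediate when $t=1/2$. When $t>1/2$, it follows from $\min\{1,u\}\le u^{(1-t)/t}$ and $\Lambda=e^{o(H)}$.

For $p\in(1,2]$, Taylor expansion of $\psi$ at $t$ gives

$$
\begin{aligned}
\log\mathbb E_{\theta^\star}e^{-p(1-t)Z_i}
&=H\big[\psi(1-p(1-t))-\psi(1)+p(1-t)\psi'(t)\big]+O(1)\\
&\le H\big[-D_1(t)+C(p-1)^2\big]+O(1).
\end{aligned}
$$

The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_iU_i|^p\le2\sum_i\mathbb E|U_i|^p$ for independent centered real variables and $1\le p\le2$. Applying it to each coordinate yields

$$
\mathbb E\|\nabla\ell_K(\theta^\star)\|^p\le\Lambda^pe^{H(\beta+C(p-1)^2)+o(H)}.
$$

For $p$ close enough to one, $(\beta+C(p-1)^2)/p<\beta$. So there is $c_1>0$ such that w.h.p.

$$
\|\nabla\ell_K(\theta^\star)\|\le\Lambda e^{(\beta-2c_1)H}.\tag{16}
$$

**Part (b): strong convexity of $\ell_K$.** Suppose $X_i\in B_{t\theta^\star}$ and $\|\theta-\theta^\star\|\le1/H$. Let $q_0,q_1,\dots,q_{K-1}$ be the softmax weights of $X_i,X_1',\dots,X_{K-1}'$ at $\theta$. The Hessian is the expected covariance under these weights. For a unit vector $u$, this gives

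$$
u^\top\nabla^2F_K(\theta,X_i)u\ge(K-1)\,\mathbb E\big[q_0q_1\langle u,X_1'-X_i\rangle^2\big].
$$

By Markov's inequality, $\sum_{j\ge2}W_j^t\le2\Lambda e^{-tZ_i}$ with probability at least $1/2$. This event is independent of $X_1'$, and it implies $\sum_{j\ge2}W_j\le e^{o(H)}$. If also $X_1'\in B_{t\theta^\star}$, then $W_1=e^{o(H)}$. Moving from $\theta^\star$ to $\theta$ changes each $W_j$ by a factor between $e^{-2L}$ and $e^{2L}$. So $q_0q_1\ge e^{-o(H)}$ when both events hold.

By Lemma A.1(c),

$$
u^\top\nabla^2F_K(\theta,X_i)u\ge\Lambda e^{-o(H)}\,\mathbb E_{t\theta^\star}\big[\langle u,X-X_i\rangle^2\,\mathbf 1\{X\in B_{t\theta^\star}\}\big].
$$

The last expectation is at least $\operatorname{Var}_{t\theta^\star}\langle u,X\rangle-4L^2H^2P_{t\theta^\star}(X\notin B_{t\theta^\star})$. By Lemma A.1, this exceeds one for large $H$.

The number of demonstrations in $B_{t\theta^\star}$ is binomial with mean $e^{\beta H+o(H)}$. Hence w.h.p.

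$$
u^\top\nabla^2\ell_K(\theta)u\ge\Lambda e^{\beta H-o(H)}
$$

for all unit vectors $u$ and all $\theta$ with $\|\theta-\theta^\star\|\le1/H$. Together with (16), this shows that $\ell_K(\theta)>\ell_K(\theta^\star)$ on the sphere $\|\theta-\theta^\star\|=e^{-c_1H}$. Part (b) follows by convexity. Taking $K=2$ gives Theorem 3.2(b).

**Part (c).** Choose an open ball around $\theta^\star$ on which $D(\theta\|0)<\kappa$. For each $\theta$ in this ball,

$$
\frac1H\log\sum_{j=1}^{K-1}e^{\langle\theta,X_j'\rangle}\to\kappa+A(\theta).
$$

The upper bound follows from Markov's inequality. For the lower bound, w.h.p. $e^{H(\kappa-D(\theta\|0))+o(H)}$ competitors lie in $B_\theta$, and each contributes $e^{H\langle\theta,\nabla A(\theta)\rangle+o(H)}$ to the sum.

The left side is bounded, so the convergence also holds in $L^1$. Likewise, $X_i/H\to\nabla A(\theta^\star)$ in $L^1$. Since $0\le\log(1+e^z)-z_+\le\log2$, we obtain

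$$
\frac{\ell_K(\theta)}{nH}\to\big(\kappa+A(\theta)-\langle\theta,\nabla A(\theta^\star)\rangle\big)_+ .
$$

The expression in parentheses is strictly convex. Its minimum is $\kappa-D_0(1)>0$, attained at $\theta^\star$. The two facts about convex functions give $\hat\theta_K\to\theta^\star$. ∎
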